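\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\cond}{cond}
\DeclareMathOperator{\grad}{grad}
\DeclareMathOperator{\Hess}{Hess}
\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\e}{\mathbf{e}}

\begin{document}
\title{\textbf{Asymptotically optimal tolerance and convergence radius for the inexact Newton method under a Lipschitz majorant condition in Riemannian manifolds}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The local convergence theorem of Bittencourt and Ferreira for the inexact Newton method involves a constant $K$ that measures the spreading of geodesics. For a Lipschitz majorant with constant $L$, a tolerance parameter $\vartheta$ and an initial distance $d_0$, it requires $K(\vartheta+Ld_0/2)<1$, to leading order for large $K$. We prove that, as $K\to\infty$, the number $1$ can be replaced by $\pi/3$ and by nothing larger. The extremal examples are smooth, four-dimensional and ill-conditioned, and their first iterate leaves the ball on which the majorant condition is assumed. A three-dimensional example shows that the exact Newton method can also cycle well inside that ball, at distance $O(1/(KL))$ from the singularity.

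\medskip\noindent
{\bf Keywords:} inexact Newton method, majorant condition, optimal convergence radius, Jacobi field, Riemannian manifold.
\end{abstract}

\section{Introduction}
An inexact Newton method solves each linearized equation only up to a relative residual \cite{DES}. A local analysis of such a method supplies an admissible tolerance and a radius of convergence. For the exact method in linear spaces, the radius given by a majorant function is known to be optimal, see \cite{F}.

On a Riemannian manifold the geometry enters these estimates. Dedieu, Priouret and Malajovich \cite{DPM} accounted for it through a constant $K_{p_*}\geq1$, which bounds the spreading of geodesics near the singularity $p_*$. Ferreira and Silva \cite{FS} used this constant to analyze Newton's method under a majorant condition, and Bittencourt and Ferreira \cite{BF} treated the inexact method. It also appears in later work such as \cite{FFY,OF}. In \cite{BF}, for a Lipschitz majorant, both the tolerance and the radius decay like $1/K_{p_*}$.

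One may suspect that this decay comes only from the proof, because curvature-free convergence theorems exist \cite{ABM,LW,W}. Those theorems, however, control the covariant derivative along broken geodesics, or along all geodesics of a ball. The condition in \cite{FS,BF} concerns only geodesics issuing from $p_*$. To our knowledge, the examples showing optimality under this condition all have $K_{p_*}=1$.

This paper settles the case of large $K_{p_*}$ for Lipschitz majorants. The threshold $1/K_{p_*}$ of \cite{BF} can be raised by a factor tending to $\pi/3\approx1.047$, and no larger factor is possible. The improvement follows from the Gauss lemma. Most of the work goes into the matching examples. We build a manifold in which a slightly perturbed geodesic towards $p_*$ is deflected by just over $60$ degrees, while no other geodesic spreads appreciably faster. We then add one dimension, which allows us to cancel the effect of the large curvature on the covariant derivative of a suitable vector field.

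Section~\ref{sec:not} fixes the notation and recalls the result of \cite{BF}. The main theorem is stated in Section~\ref{sec:main}, prepared in Section~\ref{sec:pre} and proved in Section~\ref{sec:proof}. Section~\ref{sec:special} gives the asymptotics of the optimal radius and the example with a cycle. Section~\ref{sec:final} lists what remains open.

\section{Notation and auxiliary results}\label{sec:not}
Manifolds are smooth, connected, complete and finite-dimensional. For standard facts see \cite{dC}. We write $B_t(p)$ for an open ball, $r_p$ for the injectivity radius at $p$, $P_{\zeta,a,b}$ for parallel transport from $\zeta(a)$ to $\zeta(b)$, and $\cond(A)=\|A\|\|A^{-1}\|$. As in \cite{BF},
\[
K_p:=\sup\left\{\frac{d(\exp_qu,\exp_qv)}{\|u-v\|}: q\in B_{r_p}(p),\ \|v\|\leq r_p,\ 0<\|u-v\|\leq r_p\right\}.
\]
For a manifold $N$ with base point $o$ and $n>0$, we also set
\[
\mathcal K(N,n):=\sup\{\|d(\exp_q)_w\|: d(o,q)\leq n,\ \|w\|\leq 2n\}.
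\]
This is the supremum of $\|J(T)\|/T$ over $0<T\leq2n$ and over Jacobi fields with $J(0)=0$, $\|J'(0)\|=1$ along unit speed geodesics starting within distance $n$ of $o$.

\begin{definition}
Let $f:[0,R)\to\R$ be $C^1$, with $f(0)=0$, $f'(0)=-1$ and $f'$ strictly increasing. A \emph{problem with majorant $f$} consists of a manifold $\M$, a $C^1$ vector field $X$ on an open set $\Omega\subseteq\M$, and a zero $p_*$ of $X$ with $\nabla X(p_*)$ invertible, such that
\begin{equation}\label{maj}
\big\|\nabla X(p_*)^{-1}[P_{\zeta,1,0}\nabla X(p)-P_{\zeta,s,0}\nabla X(\zeta(s))P_{\zeta,1,s}]\big\|\leq f'(t)-f'(st)
\end{equation}
whenever $s\in[0,1]$ and $\zeta:[0,1]\to\M$ is a minimizing geodesic from $p_*$ to $p$ of length $t<\kappa$. Here $\kappa:=\sup\{t\in[0,R):B_t(p_*)\subset\Omega\}$.
\end{definition}

The \emph{Lipschitz majorant} is $f_L(t)=Lt^2/2-t$. For smooth $X$, condition \eqref{maj} holds with $f_L$ if, along all unit speed geodesics from $p_*$,
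\begin{equation}\label{lip}
\big\|\nabla X(p_*)^{-1}P_{\zeta,t,0}\,\nabla_{\zeta'(t)}(\nabla X)\big\|\leq L,\qquad 0\leq t<\kappa.
\end{equation}

Let $\nu:=\sup\{t\in[0,R):f'(t)<0\}$, $\vartheta\geq0$ and $d_0:=d(p_*,p_0)<\min\{\kappa,\nu\}$. A sequence $\{p_k\}$ is \emph{$\vartheta$-admissible} if
\begin{gather}
p_{k+1}=\exp_{p_k}S_k,\qquad \|X(p_k)+\nabla X(p_k)S_k\|\leq\theta\|X(p_k)\|,\label{seq}\\
0\leq\theta\cond(\nabla X(p_*))\leq\vartheta/\big[2/|f'(d_0)|-1\big].\label{tol}
\end{gather}
For $\tau>\vartheta$ put
\[
e(t):=(1+\vartheta)\frac{|t-f(t)/f'(t)|}{t}+\vartheta,\qquad
\rho(\tau):=\sup\{t\in(0,\nu): e<\tau\text{ on }(0,t)\}.
\]
Theorem~4 of \cite{BF} states that, if $\vartheta<1/K_{p_*}$ and $d_0<\min\{\kappa,\rho(1/K_{p_*}),r_{p_*}\}$, then every $\vartheta$-admissible sequence is well defined and converges to $p_*$. The next estimate is taken from its proof.

\begin{lemma}[\cite{BF}]\label{l:step}
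Assume \eqref{tol}, and let $\zeta:[0,1]\to\M$ be a minimizing geodesic from $p_*$ to $p$ of length $t\in(0,d_0]$. Then $\nabla X(p)$ is invertible, and $\|X(p)+\nabla X(p)S\|\leq\theta\|X(p)\|$ implies $\|S+\zeta'(1)\|\leq e(t)t$.
\end{lemma}
\begin{proof}
Identify the tangent spaces along $\zeta$ by parallel transport, and let $F(s)=\nabla X(p_*)^{-1}\nabla X(\zeta(s))$. By \eqref{maj}, $\|F(1)-I\|\leq1-|f'(t)|$. Hence $\|F(1)^{-1}\|\leq1/|f'(t)|$ and $\|F(1)\|\leq2-|f'(t)|$, so $\theta\cond(\nabla X(p))\leq\vartheta$. The vector $Y=\nabla X(p)^{-1}X(p)$ satisfies
\[
\|Y-\zeta'\|=\Big\|F(1)^{-1}\int_0^1[F(s)-F(1)]\zeta'\,ds\Big\|\leq|t-f(t)/f'(t)|.
\]
Since $\|S+Y\|\leq\vartheta\|Y\|$, the triangle inequality gives the claim.
\end{proof}

We shall use metrics $dz^2+dr^2+G(z,r,\alpha)^2d\alpha^2$ in cylindrical coordinates on $\R^3$. Write $x=(z,r)$ and $\e=\partial_\alpha/G$. The symbols $\nabla G$ and $\Hess G$ refer to the variable $x$ only. The connection forms between $\e$ and $\partial_z,\partial_r$ are $G_zd\alpha$ and $G_rd\alpha$, and the third one vanishes. So a geodesic with velocity $\dot x+v\e$ satisfies
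\begin{equation}\label{geo}
\ddot x=v^2\frac{\nabla G}{G},\qquad \dot v=-v\,\frac{\dot x\cdot\nabla G}{G},\qquad \dot\alpha=\frac vG,\qquad \frac{d}{dt}(Gv)=v^2\frac{G_\alpha}{G}.
\end{equation}
Its Jacobi fields $J=J^x+J^e\e$ satisfy $J''=\mathcal RJ$, where $\mathcal R$ is symmetric and
\begin{equation}\label{jac}
\langle\mathcal RJ,J\rangle=G^{-1}\Hess G\,(J^e\dot x-vJ^x,\;J^e\dot x-vJ^x).
\end{equation}
In particular, the curvature is nonpositive where $G$ is convex in $x$, and zero where $G$ is affine in $x$.

\section{Sharp local analysis for the inexact Newton method}\label{sec:main}
\begin{theorem}\label{th:main}
For $1\leq K<\infty$ let $\tau_K:=\pi/(3K+6)$.
\begin{itemize}
\item[\bf i)] Consider a problem with any majorant $f$ and with $K_{p_*}\leq K$. If $0\leq\vartheta<\tau_K$ and $d_0<\min\{\kappa,\rho(\tau_K),r_{p_*}\}$, then every $\vartheta$-admissible sequence is well defined and
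\[
d(p_*,p_{k+1})\leq(1-\tau_K/4)\,d(p_*,p_k),\qquad k=0,1,\ldots.
\]
\item[\bf ii)] For every $c>\pi/3$ there is $K_0$ with the following property. Let $K\geq K_0$, $L>0$, $d_0>0$ and $\vartheta\geq0$ satisfy
\begin{equation}\label{bad}
Ld_0/2\leq c/K\leq\vartheta+Ld_0/2.
\end{equation}
Then there is a problem with majorant $f_L$ on some interval $[0,R)$, in which $X$ is a smooth field on a four-dimensional manifold and
\[
K_{p_*}\leq K,\qquad d_0<\kappa<r_{p_*}.
\]
It has a $\vartheta$-admissible sequence that starts at distance $d_0$ from $p_*$ and stays, from $p_1$ on, at a zero of $X$ outside $B_\kappa(p_*)$.
\end{itemize}
\end{theorem}

\begin{remark}
We have $\tau_K>1/K$ for $K\geq43$, and $K\tau_K\to\pi/3$. For $f_L$, with $\vartheta$ and $Ld_0$ of size $O(1/K)$, we have $e(d_0)=\vartheta+Ld_0/2+O(K^{-2})$. So the two parts match, however the error is divided between residual and nonlinearity. The case $\vartheta=0$ is the exact Newton method.
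\end{remark}

\section{Preliminary results}\label{sec:pre}
\subsection{The spreading constant}
\begin{lemma}\label{l:gauss}
Let $K_{p_*}\leq K$, $p\in B_{r_{p_*}}(p_*)$ and $u,v\in T_p\M$, with $0<\|v\|<r_{p_*}$ and $\|u-v\|\leq\tau_K\|v\|$. Then $d(\exp_pu,\exp_pv)\leq(1-\tau_K/4)\|v\|$.
\end{lemma}
\begin{proof}
Write $\tau=\tau_K\leq\pi/9$. The angle $\phi_0$ between $u$ and $v$ is at most $\arcsin\tau\leq\tau+\tau^3$. Since $K\tau=\pi/3-2\tau$ and $K\tau^3\leq\tau/2$, we get $K\phi_0\leq\pi/3-3\tau/2$.

Let $\hat u=\|v\|u/\|u\|$, and use polar coordinates $(t,\phi)$ on the circular sector bounded by $v$ and $\hat u$. On this sector $\|d\exp_p\|\leq K$. By the Gauss lemma, the pullback of the metric under $\exp_p$ is therefore at most $dt^2+K^2t^2d\phi^2$. This is the metric of a convex Euclidean sector of angle $K\phi_0$, so $d(\exp_p\hat u,\exp_pv)\leq2\|v\|\sin(K\phi_0/2)$. Also $d(\exp_pu,\exp_p\hat u)\leq\tau\|v\|$. Finally, concavity of the sine gives $\tau+2\sin(\pi/6-3\tau/4)\leq1+\tau-3\sqrt3\,\tau/4\leq1-\tau/4$.
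\end{proof}

\subsection{A smoothed cone}
Fix a smooth, concave, nondecreasing function $k:[0,\infty)\to[0,1]$ with $k(0)=0$ and $k=1$ on $[1,\infty)$. For $m\geq2$ define $j$ by
\[
j(0)=0,\qquad 1/j'=1-(1-1/m)\,k(j^2).
\]
Then $j$ is smooth and odd, $j'(0)=1$, and $j$ is convex on $[0,\infty)$. For $u\geq1$ we have $j(u)=mu-m_0$ with a constant $m_0$. Let $\Sigma$ be the plane with polar metric $du^2+j(u)^2d\alpha^2$. It has nonpositive curvature. Its part $u\geq1$ lies in a flat cone with radial coordinate $j/m$ and angular coordinate $m\alpha$.

Consider a complete unit speed geodesic of $\Sigma$ with Clairaut constant $j^2|\dot\alpha|=mb$. For $b>0$ it sweeps the angle $2\int_{mb}^\infty mb\,[jj'\sqrt{j^2-m^2b^2}]^{-1}dj$. After the substitution $j=mb/\sin\phi$, this equals
\begin{equation}\label{angle}
\pi-\frac{\psi(b)}m,\qquad\text{where}\quad \psi(b):=2(m-1)\int_0^{\pi/2}k\Big(\frac{m^2b^2}{\sin^2\phi}\Big)\,d\phi.
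\end{equation}
The formula also holds for $b=0$. Differentiating and substituting $y=mb\cot\phi$ gives
\[
\psi'(b)=4m(m-1)\int_0^\infty k'(m^2b^2+y^2)\,dy.
\]
So $\psi$ is concave, $0\leq\psi'\leq\mu:=\psi'(0)$, $\psi(0)=0$, and $\psi(b)=(m-1)\pi$ for $b\geq1/m$.

\begin{lemma}\label{l:cone}
\emph{a)} Along this geodesic, a normal Jacobi field that is parallel and of unit length on the incoming flat part has derivative of norm $\psi'(b)$ on the outgoing flat part.

\emph{b)} Given $c>\pi/3$, there are $m\geq2$ and $b_*\in(0,1/m)$ with $\pi/3<\psi(b_*)\leq\mu b_*<\min\{c,\pi/2\}$.
\end{lemma}
\begin{proof}
a) The number $b$ is the distance from the incoming line to the vertex of the flat cone. Translating this line at unit normal speed changes $b$ at unit rate and preserves its asymptotic direction. By \eqref{angle}, the outgoing line turns at the rate $\psi'(b)$. The case $b=0$ follows by continuity.

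b) Fix $c_1$ between $\pi/3$ and $\min\{c,\pi/2\}$, and let $b_*=c_1/\mu$. We have $\psi(b)=(m-1)\Psi(mb)$, where $\Psi$ does not depend on $m$ and $\Psi'(0)>0$. Hence $mb_*\to0$ and $\psi(b_*)\to c_1$ as $m\to\infty$.
\end{proof}

\subsection{A manifold with nearly extremal spreading}\label{sec:N}
Fix $c,m,b_*$ as in Lemma~\ref{l:cone}. For $\gamma\in(0,1/20)$ let $\epsilon=\gamma^4$ and $R=1+2\epsilon$. Fix $\gamma$ so small that
\begin{equation}\label{par}
2\sin\frac{\psi(b_*)}2>R,\qquad \mu\,\frac{1+5\gamma}{1-5\gamma}<\frac{(1-\gamma)c}{(1+\gamma^2)b_*}.
\end{equation}
Choose smooth functions as follows.
\begin{itemize}
\item $\omega_0(z)$ is bounded and equals $1+z/\gamma$ for $|z|\leq2$.
\item $\omega(z)$ equals $\omega_0(z)$ for $|z|\leq4\gamma^2$, and $|\omega-1|\leq5\gamma$ everywhere.
\item $\chi(r)$ is $0$ for $r\leq\epsilon/2$ and $1$ for $r\geq2\epsilon$.
\item $a_0(r,\alpha)=1+(1/r-1)\chi_a(r,\alpha)$, where $0\leq\chi_a\leq1$, $\chi_a(\epsilon,\pi)=1$, and $\chi_a$ is supported in $\{2\epsilon/3<r<3\epsilon/2,\ |\alpha-\pi|<\pi/(4m)\}$.
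\end{itemize}
Put $a=a_0(r/\omega,\alpha)\geq1$. For small $\delta>0$, let $N_\delta$ be $\R^3$ with the metric $dz^2+dr^2+G^2d\alpha^2$, where
\begin{equation}\label{G}
G=a\,\delta\omega\,j\Big(\frac r{\delta\omega}\Big)+\delta m_0\chi\,(\omega-\omega_0).
\end{equation}
We have $G\geq r$, and the metric is smooth across the axis and complete. On compact subsets of $\{r>0\}$ it converges smoothly, as $\delta\to0$, to the metric with $G=mar$. In the coordinates $(z,r,\alpha)$ let
\[
o=(0,1,0),\qquad q=(0,\epsilon,\pi).
\]
We call $\{r\leq2\delta\}$ the \emph{core} and the support of $a-1$ the \emph{amplifier}. On the amplifier,
\begin{equation}\label{amp}
\epsilon/2<r<2\epsilon,\qquad|\alpha-\pi|<\pi/(4m),\qquad ar\leq1+5\gamma.
\end{equation}
The core deflects geodesics. The amplifier ensures that those starting at $q$ are nearly the most sensitive ones.

Let $B$ be the closed ball of radius $R$ about $o$. It lies in $U:=\{z^2+(r-1)^2<(1+3\epsilon)^2\}$. A point of $U$ with $r\leq2\epsilon$ has $z^2<16\epsilon$, so $\omega=\omega_0$ there. By \eqref{G}, the following therefore hold in $U$.
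\begin{itemize}
\item[(U1)] Outside the core and the amplifier, $G=mr-\delta m_0(1+z/\gamma)$, so the metric is flat.
\item[(U2)] In the core, $G=\delta\omega_0j(r/(\delta\omega_0))$ is convex in $x$, so the curvature is nonpositive.
\item[(U3)] $G$ satisfies $(z+\gamma)G_z+rG_r=G$. Hence $V:=(z+\gamma)\partial_z+r\partial_r$ satisfies $\nabla V=I$.
\end{itemize}

In the next two lemmas, $\zeta:[-1,5]\to N_\delta$ is a unit speed geodesic with $d(o,\zeta(0))\leq2$, $J$ is a Jacobi field with $J(0)=0$ and $\|J'(0)\|=1$, and $0<T\leq4$. We put $\sigma(t)=(\dot r^2+v^2)^{1/2}=(1-\dot z^2)^{1/2}$. Constants $C$ may depend on the choices above, but not on $\delta,\zeta,J,T$.

\begin{lemma}\label{l:crude}
Let $\delta$ be small. If $\zeta|_{[0,T]}$ misses the core, then $\|J(T)\|\leq CT$. Otherwise $\zeta$ is in the core during a single interval $[t^-,t^+]$. With $\sigma=\sigma(t^-)$, we then have
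\begin{gather}
\sigma/C\leq\sigma(t)\leq C\sigma,\qquad\sigma\,(t^+-t^-)\leq C\delta,\qquad r|v|\leq C\sigma\delta,\label{kin}\\
\|J(T)\|\leq CT\big(1+\sigma\max\{t^-,0\}/\delta\big).\label{crude}
\end{gather}
\end{lemma}
\begin{proof}
For $r\leq\epsilon/2$ and $u=r/(\delta\omega)$ we have $G_\alpha=0$, $G_r=j'$, $G_z=\delta\omega'(j-uj')$ and
\[
G_{rr}=\frac{j''}{\delta\omega},\qquad G_{rz}=-\frac{\omega'uj''}{\omega},\qquad G_{zz}=\delta\omega''(j-uj')+\frac{\delta\omega'^2u^2j''}\omega.
\]
Here $uj'\leq mj$, $j''\leq Cj$, and $j''=0$ outside the core. For $r\geq\epsilon/2$ the metrics converge smoothly. Thus, along $\zeta$, $G_z/G$ is bounded, and $\|\mathcal R\|\leq C$ outside the core. This proves the first claim. In the core, the $r$-component of $J^e\dot x-vJ^x$ is at most $\sigma(t)\|J\|$ in absolute value, so \eqref{jac} gives $\|\mathcal R\|\leq C(1+\sigma(t)/\delta)^2$.

By \eqref{geo}, $|\ddot z|\leq Cv^2\leq C\sigma(t)^2$. So $|\frac d{dt}\sigma(t)^2|\leq C\sigma(t)^2$, and all values of $\sigma(t)$ are comparable. If they vanish, $\zeta$ is parallel to the axis and \eqref{kin} is clear. Otherwise note that, where $r\leq\epsilon/2$, the quantity $Gv$ is constant and
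\[
(r^2/2)''=\dot r^2+v^2uj'/j\geq\sigma(t)^2.
\]
So a visit to the core lasts at most $C\delta/\sigma$. After it, $r$ increases as long as $r\leq\epsilon/2$, with $|Gv|\leq C\sigma\delta$. On reaching $r=\epsilon/2$ we have $|v|\leq C\sigma\delta$ and $\dot r\geq\sigma/C$. From there on, $|\dot v|\leq C|v|$ and $|\ddot r|\leq Cv^2\leq C\sigma^2\delta^2$, so $\dot r$ remains positive. The same holds backwards in time. Hence there is only one visit, and \eqref{kin} holds.

Let $\beta=1+\sigma/\delta$ and $t_0=\max\{t^-,0\}$. At time $t_0$ we have $\beta\|J\|+\|J'\|\leq C(1+\beta t_0)$. In the core $\|\mathcal R\|\leq C\beta^2$, and $t^+-t^-\leq C/\beta$. By Gronwall's inequality the last bound persists through the core. Since $\mathcal R$ is bounded elsewhere, $\|J'\|\leq C(1+\beta t_0)$ on $[0,T]$. This gives \eqref{crude}.
\end{proof}

\begin{lemma}\label{l:limit}
Take a sequence of such data with $\delta\to0$, in which $\zeta|_{[0,T]}$ meets the core, $\sigma\to\sigma_1>0$, $t^-\to T_1>0$ and $T\to T_1+T_2$. Along a subsequence, the following hold for some $b\geq0$ and $z_1\in\R$.

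\emph{a)} Before and after time $T_1$, $\zeta$ converges to straight segments in half-planes $\alpha=\alpha_-$ and $\alpha=\alpha_+$, with $r=\sigma_1|t-T_1|$ and $z(T_1)=z_1$. The angular distance between $\alpha_-$ and $\alpha_+$ is $\pi-\psi(b)/m\in[\pi/m,\pi]$, and $|Gv|(t^-)/\delta\to mb\,\sigma_1\omega(z_1)$.

\emph{b)} Let $a_-=\lim a(\zeta(0))$ and $a_+=\lim a(\zeta(T))$. Let $y$ be the limit of the norm of the component of $J(t^-)$ orthogonal to $\partial_z$ and $\zeta'$, and let $w=\sigma_1\psi'(b)y/\omega(z_1)$. Then
\[
T_1\leq\lim\|J(t^-)\|\leq a_-T_1,\qquad T_2w\leq\lim\delta\|J(T)\|\leq a_+T_2w.
\]
\end{lemma}
\begin{proof}
a) Translate $z(t^-)$ to $0$ and divide lengths by $\delta\omega(z(t^-))$. The rescaled metrics converge smoothly on compact sets to that of $\R\times\Sigma$. Along a subsequence, $z(t^-)\to z_1$ and the rescaled geodesics converge. The $\Sigma$-component of the limit has speed $\sigma_1$ and, when normalized, some Clairaut constant $mb$. This describes $\zeta$ in $\{r\leq\Lambda\delta\}$ for every fixed $\Lambda$.

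For large $\Lambda$, on the remaining part \eqref{geo} and \eqref{kin} give $|\dot r|\geq\sigma_1/C$, $|\dot\alpha|\leq C\delta/r^2$ and $|\ddot x|\leq C\delta^2/r^3$. So $\alpha$ and $\dot x$ vary there by $O(1/\Lambda)$. Letting $\Lambda\to\infty$ and using \eqref{angle} proves a).

b) Outside $[t^-,t^+]$, in parallel frames, $\mathcal R$ is uniformly bounded and converges pointwise to the corresponding operator along the limit segments. So solutions of the Jacobi equation on either side converge when their initial data do. On the limit segments $v=0$ and $G=mar$. By \eqref{jac}, $J^x$ is affine and $J^e$ solves
\[
\ddot J^e=(\ddot\varphi/\varphi)J^e,\qquad\varphi(t):=a(\zeta(t))\,|t-T_1|.
\]
Note that $a=1$ near the axis. The Wronskian of $J^e$ and $\varphi$ is constant on $[0,T_1]$, which gives $J^e(T_1)=a_-T_1\dot J^e(0)$. Since $J^x(T_1)=T_1\dot J^x(0)$, the first pair of inequalities follows.

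In rescaled time, the derivative of $J$ at $t^-$ tends to zero. In $\R\times\Sigma$ the components along $\partial_z$ and $\zeta'$ then stay constant, and Lemma~\ref{l:cone}a applies to the remaining component. Thus $\delta J(t^+)\to0$ and $\delta\|J'(t^+)\|\to w$. On the outgoing segment, the limit of $\delta J$ has $x$-component proportional to $t-T_1$ and $\e$-component proportional to $\varphi$. This gives the second pair of inequalities.
\end{proof}

\begin{proposition}\label{p:N}
The manifolds $N_\delta$ have the following properties.
\begin{itemize}
\item[\rm a)] $\limsup_{\delta\to0}\delta\,\mathcal K(N_\delta,2)\leq\mu(1+5\gamma)/(1-5\gamma)$.
\item[\rm b)] For small $\delta$, $r_o>R$ and $d(o,q)=1+\epsilon$.
\item[\rm c)] For small $\delta$, $\exp_q\big((1+\epsilon)(-\partial_r\pm b_*\delta\e)\big)\notin B$.
\end{itemize}
\end{proposition}
\begin{proof}
a) Take a sequence with $\delta\to0$ along which $\delta\|J(T)\|/T$ has a positive limit. By Lemma~\ref{l:crude}, a subsequence satisfies the hypotheses of Lemma~\ref{l:limit}. The limit is therefore at most
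\[
\frac{\mu}{1-5\gamma}\cdot\frac{\sigma_1a_-a_+T_1T_2}{T_1+T_2}.
\]
We show that the second factor is at most $1+5\gamma$. The angles $\alpha_\pm$ are at least $\pi/m$ apart, so by \eqref{amp} at most one of $a_\pm$ exceeds $1$. If $a_->1$, the factor is at most $a_-\sigma_1T_1$, which is a value of $ar$ on the amplifier, and \eqref{amp} applies. The case $a_+>1$ is symmetric. If $a_-=a_+=1$, the factor is at most $(T_1+T_2)/4\leq1$.

b) First consider a geodesic from $o$ in $U$ that misses the core. By (U1), until it meets the amplifier it develops onto a straight line in Euclidean space, with cylindrical radius $G/|\nabla G|$ and angle $|\nabla G|\alpha$. Since $|\nabla G|\geq m$, we have $|\alpha|<\pi/m$ along it. So it never meets the amplifier and never returns to $o$.

Suppose that $r_o\leq R$ for a sequence $\delta\to0$. By \cite[Chap.~13, Prop.~2.12]{dC}, $B$ contains either a geodesic loop at $o$ of length at most $2R$, or a geodesic of length at most $R$ from $o$ to a conjugate point. In the second case the geodesic meets the amplifier, by (U1) and (U2). In both cases it meets the core. As $r$ falls from $1$ to $2\delta$, \eqref{kin} shows that Lemma~\ref{l:limit} applies to a subsequence, with $\alpha_-=0$. A loop is impossible, because $\alpha_+\neq\alpha_-$.

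In the conjugate case the amplifier is met after the core. Hence $T_2>0$ and $\psi(b)\leq\pi/4$, and concavity gives $\psi'(b)>0$. Take $J$ with $J(0)=J(T)=0$, so that $J\perp\zeta'$. By (U3) the curvature tensor annihilates $V$, so $\langle J,V\rangle''=2\langle J',\zeta'\rangle=0$, and $J\perp V$. At time $t^-$ we have $V=(z+\gamma)\partial_z+O(\delta)$, with $z+\gamma\geq\gamma/2$. Thus $y=\lim\|J(t^-)\|\geq T_1$. Lemma~\ref{l:limit}b now gives $\lim\delta\|J(T)\|>0$, a contradiction.

The coordinate segment from $o$ through the axis to $q$ is a geodesic by \eqref{geo}. Its length is $1+\epsilon<r_o$, so it is minimizing.

c) Parametrize this geodesic by arc length. Since $G(q)\to m$, initially $|Gv|/\delta\to mb_*<1$. By \eqref{geo}, $Gv$ changes by $O(\delta^2)$ until $r=\epsilon/2$, and is constant from there to the core. Before the core we thus have $|v|\leq\delta/r\leq1/2$ and $|\ddot z|\leq C\delta^2/r^2$. As long as $\dot r\leq-1/2$, this gives $\dot z=O(\delta)$ and $\dot r^2\geq3/4-o(1)$. So the geodesic reaches the core, and Lemma~\ref{l:limit}a applies with $\sigma_1=1$, $z_1=0$, $T_1=\epsilon$ and $b=b_*$. The only possible limits of the end point are $(0,1,\pm\psi(b_*)/m)$.

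A curve of length at most $R$ from $o$ to the end point would stay in $\{r\geq1/4\}$. There the metrics converge to $dz^2+dr^2+m^2r^2d\alpha^2$. In this metric the distance from $o$ to the limit point is $2\sin(\psi(b_*)/2)$, which exceeds $R$ by \eqref{par}.
\end{proof}

\subsection{Relationship between the metric and the vector field}
The following construction produces fields satisfying \eqref{lip} with a constant that involves only radial derivatives of the data, however large the curvature is.

Let $(N,g)$ be any manifold, let $o\in N$ and $0<R<\min\{r_o,n\}$, and let $B$ be the closed ball of radius $R$ about $o$. Put
\[
h=d(o,\cdot),\qquad\eta=\grad h,\qquad D=\grad(h^2/2).
\]
Near $B$, let $Q$ be a smooth field of symmetric endomorphisms, and let $\ell$ be a smooth function with gradient $Z$. Assume that $\ell(o)=0$, $\|Z(o)\|=1$, and
\begin{equation}\label{flat}
\nabla D=I\quad\text{and}\quad\nabla Z=0\qquad\text{near }B\cap\{\ell=0\}.
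\end{equation}
Then $E_s:=Q+(I-\nabla D-s\nabla Z)/\ell$ is smooth and symmetric. Since $\nabla_\eta D=\eta$, we have $E_s\eta=Q\eta-s\nabla_\eta Z/\ell$. With suprema over $B\setminus\{o\}$ and $|s|\leq R$, set
\[
L_1=\sup\|\nabla_\eta Z\|,\qquad L_2=\sup\|E_s\eta\|,\qquad L_3=\sup\|\nabla_\eta(\ell Q)\|.
\]
Let $\M=(\R/2n\mathbb Z)\times N$, with first coordinate $s$, and let $p_*=(0,o)$. Let $\chi_0$ be a cutoff equal to $1$ near $[-R,R]\times B$ and supported in a small neighborhood of this set. For small $\lambda>0$, give $\M$ the metric and the vector field
\[
g_\lambda=ds^2+g+2\lambda\chi_0\int_0^sg(E_{s'}\,\cdot\,,\cdot\,)\,ds',\qquad X=\chi_0\,\big[\ell\,\partial_s+\lambda(D+sZ)\big].
\]

\begin{lemma}\label{l:real}
As $\lambda\to0$, with all other data fixed, the following hold.
\begin{itemize}
\item[\rm a)] Eventually $R<r_{p_*}\leq n$, and $\limsup K_{p_*}\leq\mathcal K(N,n)$.
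\item[\rm b)] $X(p_*)=0$ and $\lambda\cond(\nabla X(p_*))\to1$. Near $[-R,R]\times B$, for $\xi_0\in\R$ and $\xi\in TN$,
\begin{equation}\label{dX}
\nabla X\,(\xi_0\partial_s+\xi)=g(Z,\xi)\,\partial_s+\lambda(\xi+\xi_0Z+\ell Q\xi)+O(\lambda^2),
\end{equation}
where the remainder is a tensor of size $O(\lambda^2)$ in $C^1$.
\item[\rm c)] If $L>L_2+L_3+L_1(3+2RL_2)$, then eventually \eqref{lip} holds with $\kappa=R$.
\end{itemize}
\end{lemma}
\begin{proof}
a) The metrics $g_\lambda$ converge smoothly to the product metric and agree with it outside a compact set. For the product, $\exp_{p_*}$ embeds a closed ball of radius greater than $R$, and this property is stable. The $s$-circles are closed geodesics of $g_\lambda$ of length $2n$, so $r_{p_*}\leq n$. Integrating $d\exp_q$ along the segment from $v$ to $u$ now gives $K_{p_*}\leq\mathcal K((\M,g_\lambda),n)$. By compactness, the upper limit of the right-hand side is at most its value for the product, which is $\mathcal K(N,n)$.

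b) We have $\nabla_{\partial_s}\partial_s=0$ and $\nabla_\xi\partial_s=\lambda E_s\xi+O(\lambda^2)$, and the connection differs from that of the product by $O(\lambda)$. Hence the left-hand side of \eqref{dX} is
\[
d\ell(\xi)\,\partial_s+\lambda(\ell E_s\xi+\nabla_\xi D+s\nabla_\xi Z+\xi_0Z)+O(\lambda^2),
\]
with $D$ and $Z$ differentiated in $N$. The definition of $E_s$ gives \eqref{dX}. At the zero $p_*$, the map $A=\nabla X(p_*)$ does not depend on the connection, and there is no remainder. So
\[
A^{-1}\partial_s=Z-\partial_s,\qquad A^{-1}Z=\partial_s/\lambda,\qquad A^{-1}\xi=\xi/\lambda\quad(\xi\in T_oN,\ \xi\perp Z).
\]
Therefore $\|A\|\to1$ and $\lambda\|A^{-1}\|\to1$.

c) Up to time $R$, a unit speed geodesic $\zeta$ from $p_*$ is within $O(\lambda)$, in $C^1$, of a product geodesic. The $N$-velocity of the latter is $\iota\eta$ for some $\iota\in[0,1]$. Differentiating \eqref{dX} shows that $\nabla_{\zeta'}(\nabla X)$ maps a unit vector $\xi_0\partial_s+\xi$ to $y_1\partial_s+\lambda y_2$, where
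\begin{align*}
y_1&=\iota\,g(\nabla_\eta Z,\xi)+O(\lambda),\\
y_2&=\iota\,\big[g(Z,\xi)E_s\eta+\xi_0\nabla_\eta Z+\nabla_\eta(\ell Q)\xi\big]+O(\lambda).
\end{align*}
Up to $O(\lambda)$, we have $|y_1|\leq L_1$ and $\|y_2\|\leq(1+RL_1)L_2+L_1+L_3$. Integrating $\nabla_{\zeta'}\partial_s$ gives $P_{\zeta,t,0}\partial_s=\partial_s+\lambda y_3$, with $\|y_3\|\leq RL_2+O(\lambda)$. By the formulas for $A^{-1}$, the left-hand side of \eqref{lip} is at most
\[
(\sqrt2+RL_2)L_1+(1+RL_1)L_2+L_1+L_3+o(1),
\]
uniformly in $\zeta$ and $t$.
\end{proof}

\section{The Newton sequence}\label{sec:proof}
\begin{proof}[\bf Proof of Theorem~\ref{th:main}]
i) Suppose that $0<t=d(p_*,p_k)\leq d_0$, and let $\zeta:[0,1]\to\M$ be the minimizing geodesic from $p_*$ to $p_k$. The vector $v=-\zeta'(1)$ satisfies $\exp_{p_k}v=p_*$. By Lemma~\ref{l:step}, steps $S_k$ exist and each satisfies $\|S_k-v\|\leq e(t)t\leq\tau_K\|v\|$. Lemma~\ref{l:gauss} and induction give the claim. If $p_k=p_*$, the sequence stays there.

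\medskip
ii) Decreasing $\vartheta$ shrinks the set of admissible sequences, so we may assume that $\vartheta+Ld_0/2=c/K$. Multiplying all lengths by a constant preserves $K_{p_*}$, the product $Ld_0$ and admissibility. So, in the notation of Section~\ref{sec:N}, we may assume that $d_0=1+\epsilon$. Put
\[
\delta=\frac{(1-\gamma)c}{(1+\gamma^2)b_*K},\qquad N=N_\delta,\qquad n=2.
\]
For $K$ large, depending only on $c$, parts b) and c) of Proposition~\ref{p:N} hold. Part a) and \eqref{par} give $\mathcal K(N,2)<K$.

\emph{The vector field.} With $V$ as in (U3), define
\[
\ell=\frac{h^2-\|V\|^2+\|V(o)\|^2}{2\|V(o)\|},\qquad\text{so that}\quad Z=\frac{D-V}{\|V(o)\|},\quad\nabla Z=\frac{\nabla D-I}{\|V(o)\|}.
\]
Then $\nabla_\eta Z=0$ and $Z(o)=-(\gamma\partial_z+\partial_r)/\sqrt{1+\gamma^2}$. It follows that $\ell(\exp_o\xi)=g(\xi,Z(o))$ and $g(Z,D)=\ell$.

A unit speed geodesic from $o$ orthogonal to $Z(o)$ has $\dot r(0)\geq-\gamma$, and $\ddot r\geq0$ while $r>2\epsilon$. Up to time $R$ it therefore stays in the open flat set $U\cap\{r>1/2\}$. Nearby geodesics do too, which proves \eqref{flat}.

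Let $W$ be obtained from $\e(o)$ by parallel transport along geodesics from $o$. Then $Z$ and $W$ are orthonormal. Set
\[
L'=(1-\gamma)L,\qquad Q\xi=\frac{L'}2\big[g(W,\xi)Z+g(Z,\xi)W\big].
\]
We have $L_1=0$ and $L_2,L_3\leq L'/2$. By Lemma~\ref{l:real}, for small $\lambda$ we obtain a problem with majorant $f_L$ on $[0,R)$, with $K_{p_*}\leq K$ and $d_0<\kappa=R<r_{p_*}$.

\emph{The first step.} Let $p_0=(0,q)$. Along the segment from $o$ to $q$ we have $W\perp\eta$, so $g(E_0\eta,\eta)=0$. Thus the second fundamental form of the slice $s=0$ vanishes in the direction of this segment. The segment is therefore a geodesic of $g_\lambda$, and $d(p_*,p_0)=d_0$. At $q$,
\[
D=d_0\partial_r,\qquad W=\pm\e,\qquad\ell=d_0/\sqrt{1+\gamma^2}.
\]
Divide the $N$-component of the Newton equation at $p_0$ by $\lambda$. By \eqref{dX}, the equation then tends to
\begin{equation}\label{newt}
g(Z,\xi)=-\ell,\qquad\xi+\xi_0Z+\ell Q\xi=-D.
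\end{equation}
This system is nonsingular, and its solution is $\xi=-D+\frac12L'\ell^2W$, $\xi_0=-\frac14L'^2\ell^3$. Choose
\[
S_0=-\nabla X(p_0)^{-1}X(p_0)+(1-\gamma)\vartheta\,\frac{\ell^2}{d_0}\,W,
\]
and let $\theta$ be its relative residual. If $\vartheta=0$, then $\theta=0$. If $\vartheta>0$, then Lemma~\ref{l:real}b and $\|X(p_0)\|\to\ell$ give
\[
\lim_{\lambda\to0}\theta\cond(\nabla X(p_*))=(1-\gamma)\vartheta\,\frac\ell{d_0}\sqrt{1+L'^2\ell^2/4}<\vartheta\,\frac{1-Ld_0}{1+Ld_0}.
\]
The inequality holds for $K$ large, because $\ell\leq d_0$ and $Ld_0\leq2c/K$. The right-hand side is the bound in \eqref{tol} for $f_L$. So $S_0$ is admissible for small $\lambda$.

As $\lambda\to0$, the $N$-component of $S_0$ tends to
\[
\xi_*=-D+(1-\gamma)\frac{\ell^2}{d_0}\Big(\vartheta+\frac{Ld_0}2\Big)W=d_0(-\partial_r\pm b_*\delta\e).
\]
Hence the $N$-component of $p_1=\exp_{p_0}S_0$ tends to $\exp_q\xi_*$. This point lies outside $B$ by Proposition~\ref{p:N}c, so $d(p_*,p_1)>R$ for small $\lambda$. Fix such a $\lambda$. Modify $X$ near $p_1$, away from the closure of $B_R(p_*)$, so that $p_1$ becomes a nondegenerate zero. This does not affect \eqref{maj} or the first step, and now $p_k=p_1$ for all $k\geq1$.
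\end{proof}

\section{Special cases}\label{sec:special}
\subsection{The optimal radius under the Lipschitz majorant}
Let $\rho^*(L,\vartheta,K)$ be the supremum of the numbers $\rho\in[0,1/L]$ with the following property. In every problem with majorant $f_L$, on any interval $[0,R)$, and with $K_{p_*}\leq K$, all $\vartheta$-admissible sequences with $d_0<\min\{\kappa,\rho,r_{p_*}\}$ are well defined and converge to $p_*$. For $\vartheta=c_0/K$ with $0\leq c_0<1$, the theorem of \cite{BF} gives $\rho^*\geq(2(1-c_0)+o(1))/(KL)$.

\begin{corollary}\label{c:rad}
If $0\leq c_0<\pi/3$, then
\[
\lim_{K\to\infty}KL\,\rho^*(L,c_0/K,K)=2(\pi/3-c_0).
\]
In particular, $\rho^*(L,0,K)\sim2\pi/(3KL)$ for the exact Newton method. If $c_0>\pi/3$, then $\rho^*(L,c_0/K,K)=0$ for all large $K$.
\end{corollary}
\begin{proof}
For $f_L$ we have $e(t)=\vartheta+(1+\vartheta)Lt/(2-2Lt)$. So Theorem~\ref{th:main}i gives
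\[
\rho^*\geq\frac{2(\tau_K-\vartheta)}{L(1+2\tau_K-\vartheta)}\qquad\text{for }\vartheta<\tau_K.
\]
For $c_0<\pi/3<c$ and $K$ large, Theorem~\ref{th:main}ii gives $\rho^*\leq2(c-c_0)/(KL)$. These bounds prove the limit. If $c_0>\pi/3$, take $c=c_0$. Then \eqref{bad} holds for all small $d_0>0$.
\end{proof}

\begin{remark}
The last assertion extends to every majorant whose second derivative is bounded below by some $L>0$ near $0$. Indeed, on small balls, \eqref{maj} for $f_L$ implies \eqref{maj} for such an $f$. This covers the H\"older majorants $Lt^{1+\mu}/(1+\mu)-t$ with $0<\mu\leq1$.
\end{remark}

\subsection{Cycles of the exact Newton method}
In Theorem~\ref{th:main}ii the sequence escapes from $B_\kappa(p_*)$. The order $1/(KL)$ is also forced by sequences that stay well inside this ball.

\begin{theorem}\label{th:cycle}
There is an absolute constant $C_*$ with the following property. For all large $K$ and all $L>0$, with $t_*=C_*/(KL)$, there is a smooth three-dimensional problem with majorant $f_L$ such that $K_{p_*}\leq K$, $\min\{\kappa,r_{p_*}\}\geq10t_*$, and the exact Newton method has a cycle of period two in $B_{t_*}(p_*)$.
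\end{theorem}
\begin{proof}
Take $m=4$, and let $N$ be the plane with metric $dr^2+\delta^2j(r/\delta)^2d\alpha^2$. It has nonpositive curvature, so its exponential maps are diffeomorphisms. The curvature is $O(\delta^{-2})$ and is supported in the convex disc $\Delta=\{r\leq\delta\}$. A geodesic visits $\Delta$ at most once, for a time at most $2\delta$. With $R=30$ and $n=31$, the argument for \eqref{crude} gives $\mathcal K(N,n)<C_1/\delta$, where $C_1$ is absolute.

The points $o=(1,0)$ and $q_\pm=(1,\pm2\pi/3)$ form an equilateral triangle, with side $d_1\leq2$. A geodesic that misses $\Delta$ sweeps an angle less than $\pi/4$, so all three sides meet $\Delta$. By Clairaut's relation and the convexity of $j$, a geodesic from $\{r=1\}$ that meets $\Delta$ starts at an angle at most $\arcsin\delta\leq2\delta$ from $-\partial_r$. Hence
\[
\xi_\pm:=\exp_{q_\pm}^{-1}q_\mp=-D(q_\pm)+O(\delta).
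\]

Let $(h,\phi)$ be geodesic polar coordinates at $o$, with $\phi=0$ pointing to the center of $\Delta$. The metric is $dh^2+h^2d\phi^2$ where $h\leq1/2$ or $|\phi|\geq2\delta$. The discs of radius $1/4$ about $q_\pm$ are flat and disjoint, and they lie in $\{h>1/2,\ |\phi|\leq2\delta\}$. Let $\chi_\pm$ be copies of a fixed Euclidean bump function, supported in these discs and equal to $1$ near $q_\pm$. Let $\chi_1$ be $0$ on $[0,1/4]$ and $1$ on $[1/2,\infty)$. Let $\chi_2$ be $1$ on $[-3,3]$ and supported in $[-4,4]$. Define
\[
\ell=h\cos\phi+h\,\chi_1(h)\chi_2(\phi/\delta)(1-\cos\phi)-\sum_\pm\big[d_1+g(\eta(q_\pm),\xi_\pm)\big]\chi_\pm.
\]
The brackets are $O(\delta)$. Let $Q=\sum_\pm\chi_\pm Q_\pm$, where $Q_\pm$ is parallel on its disc, symmetric, of norm $O(\delta)$, and satisfies $\ell Q_\pm\xi_\pm=-D-\xi_\pm$ at $q_\pm$. Then $(\xi_0,\xi)=(0,\xi_\pm)$ solves \eqref{newt} at $q_\pm$.

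Outside $\{h\geq1/4,\ |\phi|\leq4\delta\}$ we have $\nabla D=I$ and $\nabla Z=0$. Inside this set $\ell\geq1/5$. So \eqref{flat} holds. In $\{h\geq1/2,\ |\phi|\leq3\delta\}$, the function $\ell$ is $h$ plus the bump terms, so $\nabla_\eta Z=O(\delta)$. Elsewhere the metric is Euclidean, and the components $\ell_{hh}$ and $\partial_h(\ell_\phi/h)$ of $\nabla_\eta Z$ are again $O(\delta)$. Thus $L_1,L_2,L_3=O(\delta)$. For small $\lambda$, Lemma~\ref{l:real} gives $K_{p_*}\leq C_1/\delta$ and \eqref{lip} with a constant $C_2\delta$, where $C_2$ is absolute.

Now keep $\delta$ fixed and put $p_\pm=(0,q_\pm)$. By the inverse function theorem there are $S_\pm=\xi_\pm+O(\lambda)$ with $\exp_{p_\pm}S_\pm=p_\mp$. By \eqref{dX} and \eqref{newt},
\[
X(p_\pm)+\nabla X(p_\pm)S_\pm=O(\lambda)\,\partial_s+O(\lambda^2).
\]
Subtract from $X$ a field, supported near $p_\pm$, that has these values and zero covariant derivative at $p_\pm$. Since $\nabla\partial_s=O(\lambda)$, this field can be taken of the form $O(\lambda)\partial_s+O(\lambda^2)$, with bounds in $C^2$. Its second covariant derivative has the same form, so it is absorbed in the errors of $y_1$ and $y_2$ in the proof of Lemma~\ref{l:real}c.

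The points $p_\pm$ lie in $B_3(p_*)$. For small $\delta$, Lemma~\ref{l:step} shows that $\nabla X(p_\pm)$ is invertible, so the Newton map interchanges $p_+$ and $p_-$. Finally, take $\delta=C_1/K$ and multiply all lengths by $C_2\delta/L$. This proves the theorem with $C_*=3C_1C_2$.
\end{proof}

\section{Final remarks}\label{sec:final}
Our results are asymptotic in $K$, and the exact threshold for a fixed $K>1$ is not determined here. Corollary~\ref{c:rad} concerns radii of the form $\min\{\kappa,\rho,r_{p_*}\}$ used in \cite{BF}. For cycles well inside $B_\kappa(p_*)$, Theorem~\ref{th:cycle} gives the order but not the constant. The examples are smooth and not analytic, so they do not address optimality under Smale's condition. Finally, $\cond(\nabla X(p_*))$ is very large in all of them, as the hypotheses of \cite{BF} permit. We do not know whether the threshold $\pi/(3K)$ persists for bounded condition numbers, or for gradient fields.

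\begin{thebibliography}{99}
\bibitem{ABM} F. Alvarez, J. Bolte and J. Munier, A unifying local convergence result for Newton's method in Riemannian manifolds, \emph{Found. Comput. Math.} 8 (2008), 197--226.
\bibitem{BF} T. Bittencourt and O. P. Ferreira, Local convergence analysis of Inexact Newton method with relative residual error tolerance under majorant condition in Riemannian manifolds, arXiv:1309.4734.
\bibitem{dC} M. P. do Carmo, \emph{Riemannian Geometry}, Birkh\"auser, Boston, 1992.
\bibitem{DPM} J.-P. Dedieu, P. Priouret and G. Malajovich, Newton's method on Riemannian manifolds: covariant alpha theory, \emph{IMA J. Numer. Anal.} 23 (2003), 395--419.
\bibitem{DES} R. S. Dembo, S. C. Eisenstat and T. Steihaug, Inexact Newton methods, \emph{SIAM J. Numer. Anal.} 19 (1982), 400--408.
\bibitem{FFY} T. A. Fernandes, O. P. Ferreira and J. Yuan, On the superlinear convergence of Newton's method on Riemannian manifolds, arXiv:1611.04207.
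\bibitem{F} O. P. Ferreira, Local convergence of Newton's method under majorant condition, arXiv:1002.4534.
\bibitem{FS} O. P. Ferreira and R. C. M. Silva, Local convergence of Newton's method under a majorant condition in Riemannian manifolds, \emph{IMA J. Numer. Anal.} 32 (2012), 1696--1713.
\bibitem{LW} C. Li and J. Wang, Newton's method for sections on Riemannian manifolds: generalized covariant $\alpha$-theory, \emph{J. Complexity} 24 (2008), 423--451.
\bibitem{OF} F. R. de Oliveira and O. P. Ferreira, Newton method for finding a singularity of a special class of locally Lipschitz continuous vector fields on Riemannian manifolds, arXiv:1810.11636.
\bibitem{W} J. H. Wang, Convergence of Newton's method for sections on Riemannian manifolds, \emph{J. Optim. Theory Appl.} 148 (2011), 125--145.
\end{thebibliography}
\end{document}
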